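# The Trade-Off Between Efficiency and Robustness in Smooth Convex Derivative-Free Optimization with Adaptive Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a $\mu$-strongly convex function on $\mathbb R^n$ with $L$-Lipschitz gradient, starting within distance $R$ of the minimizer. Only function values are available. Their errors are at most $\omega$ and may depend on earlier queries. Let $n$ be large, let $\kappa=L/\mu$ lie between $800$ and $n$, and let $e^{-n}LR^2\le\varepsilon\le\mu R^2/12$. We prove that, whenever $\varepsilon\ge144\sqrt{n\kappa}\,\omega$, the optimal worst-case number of evaluations for accuracy $\varepsilon$ is

$$n\sqrt\kappa+\frac{n^2\kappa^2\omega^2}{\varepsilon^2},$$

up to logarithmic factors. This range extends, up to a logarithm, to the known noise limit. Hence the accelerated cost $n\sqrt\kappa$ is available only down to accuracy of order $\sqrt n\,\kappa^{3/4}\omega$, and at the noise limit every randomized method must pay the non-accelerated cost $n\kappa$. The upper bound is attained by an evolution strategy with symmetric sampling and no matrix adaptation. An analogous result holds for convex objectives. The lower bound uses the adaptivity of the noise.

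**Keywords:** Noisy Derivative-Free Optimization, Evolution Strategy, Acceleration, Lower Bounds, Complexity Results

## 1 Introduction

We consider the derivative-free optimization (DFO) problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is convex and its gradient $g:=\nabla f$ is Lipschitz continuous. A query at $x$ returns a number $\tilde f(x)$ within $\omega$ of $f(x)$, and the error obeys no statistical model. A method for (1) is *efficient* if it needs few evaluations, and *robust* if it reaches high accuracy for a given $\omega$. We ask whether one method can be optimal in both respects.

### 1.1 Related work

Kimiaei and Yousefi [1] introduced the direction adaptation evolution strategy (`DAES`). It combines symmetric sampling, noisy ranking, recombination and extrapolation, and uses no adaptation matrix. Under hypotheses on the ranking and on cancellation between groups, they obtain non-accelerated complexity orders and, for strongly convex $f$, an error of order $n\kappa\omega$. Their experiments show a trade-off between efficiency and robustness relative to a matrix-adapting solver. This raises the question of whether some such trade-off is forced by the noise itself.

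For exact values, accelerated methods need $\tilde{\mathcal O}(n\sqrt\kappa)$ evaluations [5], and Dorn et al. [3] proved a matching lower bound for $\kappa\le n^2$. Exact comparisons also permit acceleration [6].

For bounded noise, the attainable accuracy for Lipschitz convex functions was studied in [7, 8]. The closest work to ours is by Pasechnyuk-Vilensky et al. [2], who treat smooth strongly convex functions on a ball. For $6\le\kappa\le n$ and polynomial budgets, they identify the noise limit $\varepsilon\approx\sqrt{n\kappa}\,\omega$ up to a logarithm. Their method uses order $n^2L^2R^2/(\mu\varepsilon)\ge n^2\kappa^2$ evaluations. Their lower bounds say when the problem is unsolvable, but not what it costs when it is solvable.

The survey [10] notes that accelerated finite-difference methods are optimal in evaluations but not in noise tolerance. Under smoothness of order greater than two, Loginov et al. [4] nearly attain both, even for adaptive errors. For inexact first-order oracles, Devolder et al. [9] showed that acceleration necessarily accumulates errors.

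### 1.2 Our contribution

Our main result is a lower bound (Theorem 2). For large $n$, $\kappa\ge800$ and adaptive noise, every randomized method needs

$$\Omega\Big(\min\Big\{n^2,\ \frac{n^2\kappa^2\omega^2}{\varepsilon^2}\Big\}\Big/\log^{12}(n\kappa)\Big)$$

evaluations, even from a start whose error is at most $6\varepsilon$. Memory, computation and query locations are unrestricted, so matrix adaptation and model-based methods are covered. To our knowledge, this is the first proof that bounded errors in function values rule out acceleration at accuracies that remain attainable.

We also give a matrix-free method, `ADAES` (anchored `DAES`), that matches the combined lower bounds up to logarithms in the range stated in the abstract (Theorems 1 and 3). It needs $L,\mu,R,\omega$ as inputs but no hypothesis on the ranking. At the noise limit it uses $\tilde{\mathcal O}(n\kappa)$ evaluations.

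Several ingredients are borrowed. Pairwise selection of mirrored samples is from [11], the coupling of two sequences from [12], and bisection between them from [13]. A bias–variance calculation for accelerated randomized smoothing [14] suggests the same upper order. The lower bound uses randomly shifted grids and projections as in [15, 16], and Gaussian conditioning as in information-based complexity [17].

### 1.3 Notation and Organization

We write $[n]=\{1,\dots,n\}$, $B(x,r)$ for the closed Euclidean ball, and $\varphi,\Phi$ for the standard normal density and distribution function. The letters $c,C$ denote positive absolute constants that may change between occurrences. **Throughout, $n\ge n_0$ for a sufficiently large absolute constant $n_0$.** A tilde on $\mathcal O$ or $\Theta$ hides powers of $\log n$ and $\log(LR^2/\varepsilon)$.

We use four standard Gaussian facts [18–20].

- **(G1)** If $F$ is $K$-Lipschitz and has median zero under a standard Gaussian law, then $\mathbb P(|F|\le t)\ge2\Phi(t/K)-1$.
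- **(G2)** For $z\sim\mathcal N(0,I_n)$, $\mathbb P(\|z\|>3\sqrt n)\le e^{-2n}$. A standard Gaussian $k\times n$ matrix has norm above $\sqrt k+\sqrt n+t$ with probability at most $e^{-t^2/2}$.
- **(G3)** Among balls of a given radius, a Gaussian law gives the largest mass to the one centered at its mean.
- **(G4)** For a continuous centered Gaussian process $X$ with standard deviations at most $v$, $\mathbb E\sup|X|\le v+C\int_0^{2v}\sqrt{\log\mathsf N(t)}\,dt$, where $\mathsf N(t)$ is the covering number in the $L^2$ metric.

Section 2 describes `ADAES`. Section 3 proves the upper bound, the lower bound and the resulting trade-off. Section 4 concludes.

## 2 `ADAES`: An Anchored DFO Method

The method runs in stages. A stage receives a target $\varepsilon$ and a point $x^0$ with error at most $2\varepsilon$. With $\kappa=L/\mu$, it sets

$$\delta=\max\Big\{\frac{2304\,n\kappa\omega^2}{\varepsilon},\frac{\varepsilon}{9\sqrt\kappa}\Big\},\qquad r=\sqrt{\frac\delta L},\qquad\sigma=\frac r{3\sqrt n},$$

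$$D=2\sqrt{\frac\varepsilon\mu},\qquad T=\Big\lceil\frac{10^{10}\kappa\delta}{\varepsilon}\Big\rceil,\qquad\alpha=\frac D{3\sqrt T}.\tag{2}$$

It maintains an iterate $x^\ell$, its recorded noisy value $\tilde f^\ell$, and an *anchor* $v^\ell$, with $v^0=x^0$.

### 2.1 Extrapolation and Mutation Phase

The sampling center $m^\ell$ is found by extrapolating from $x^\ell$ toward $v^\ell$. If $\tilde f(v^\ell)\le\tilde f^\ell+6\delta$, we set $m^\ell=v^\ell$. Otherwise we bisect the segment $[x^\ell,v^\ell]$ as follows.

- A midpoint with noisy value below $\tilde f^\ell+3\delta$ replaces the endpoint on the side of $x^\ell$.
- A midpoint with noisy value above $\tilde f^\ell+6\delta$ replaces the other endpoint.
- Any other midpoint is accepted as $m^\ell$.

As a safeguard, we set $m^\ell=x^\ell$ after $n$ unaccepted midpoints. We then draw i.i.d. vectors $z^{j\ell}\sim\mathcal N(0,I_n)$, $j\in[n]$, and evaluate the $2n$ mutation points $m^\ell\pm\sigma z^{j\ell}$.

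### 2.2 Sorting–Selection Phase

From each pair we keep the direction $d^{j\ell}\in\{z^{j\ell},-z^{j\ell}\}$ with the smaller noisy value, breaking ties arbitrarily. For a center $m$ and a vector $w$, define

$$\Delta(z)=f(m+\sigma z)-f(m-\sigma z),\qquad
\psi_w(z)=\begin{cases}\operatorname{sign}(\Delta(z))\,w^Tz,&|\Delta(z)|>2\omega,\\-|w^Tz|,&\text{otherwise.}\end{cases}$$

A pair can be misordered only if $|\Delta(z)|\le2\omega$. Hence, with $m=m^\ell$ and whatever the errors are,

$$-w^Td^{j\ell}\ge\psi_w(z^{j\ell}).\tag{3}$$

The next lemma shows that selection makes progress on average even when individual rankings fail.

**Lemma 1** *Let $f$ be convex and differentiable. Suppose that $w^Tg\ge\gamma>0$ and $\|g\|\le\Gamma$ on $B(m,r)$, and that $\sigma\gamma\ge2\omega\|w\|$. Then, for $z\sim\mathcal N(0,I_n)$,*

$$\mathbb E\,\psi_w(z)\ge\frac\gamma{7\Gamma}-2e^{-n}\|w\|.$$

*Proof* By homogeneity, assume $\|w\|=1$, so that $\gamma\le\Gamma$. Replace $f$ by

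$$\bar f(x)=\max_{y\in B(m,r)}\{f(y)+g(y)^T(x-y)\}.$$

Since $\bar f=f$ on $B(m,r)$, this changes $\psi_w(z)$ only when $\|z\|>3\sqrt n$. By (G2) and the Cauchy–Schwarz inequality, the expectation changes by at most $2e^{-n}$. After the replacement, $\Delta$ is odd and $2\sigma\Gamma$-Lipschitz, and it increases along $w$ at rate at least $2\sigma\gamma$.

Write $z=\zeta+tw$ with $\zeta\perp w$, and fix $\zeta$. Let $t_0$ be the zero of $t\mapsto\Delta(\zeta+tw)$. The set where $|\Delta|\le2\omega$ is an interval $[t_-,t_+]$ with $|t_\pm-t_0|\le\frac12$. Thus

$$\mathbb E[\psi_w\mid\zeta]=\varphi(t_-)+\varphi(t_+)-\int_{t_-}^{t_+}|t|\varphi(t)\,dt.$$

If $0\notin(t_-,t_+)$, this equals $2\min\{\varphi(t_-),\varphi(t_+)\}$. Otherwise it equals

$$2\big(\varphi(t_-)+\varphi(t_+)-\varphi(0)\big)\ge\varphi(0)\,(2-t_-^2-t_+^2)\ge\varphi(0).$$

In particular, it is always positive. If $|\Delta(\zeta)|\le\sigma\gamma$, then $|t_0|\le\frac12$ and $|t_\pm|\le1$, so it is at least $\min\{2\varphi(1),\varphi(0)\}=\varphi(0)$.

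Finally, $\Delta$ is odd on $w^\perp$. By (G1) and the concavity of $\Phi$ on $[0,\infty)$,

$$\mathbb P(|\Delta(\zeta)|\le\sigma\gamma)\ge2\Phi\Big(\frac\gamma{2\Gamma}\Big)-1\ge\big(2\Phi(\tfrac12)-1\big)\frac\gamma\Gamma .$$

The claim follows from $\varphi(0)(2\Phi(\frac12)-1)>\frac17$. □

### 2.3 Recombination Phase

The recombination direction and the new anchor are

$$p^\ell=\frac1n\sum_{j\in[n]}d^{j\ell},\qquad v^{\ell+1}=\operatorname{Proj}_{B(x^0,D)}(v^\ell+\alpha p^\ell).\tag{4}$$

Of the two points $m^\ell$ and $m^\ell+rp^\ell$, take the one with the smaller noisy value. If this value is at most $\tilde f^\ell-2\delta$, the point and its value become $(x^{\ell+1},\tilde f^{\ell+1})$. Otherwise the iterate and its recorded value are kept.

### 2.4 The `ADAES` Algorithm

**Algorithm 1** `ADAES`

*Input:* a starting point, $L,\mu,R,\omega$, and the final accuracy $\varepsilon$.

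1. Set $J=\lceil\log_2(LR^2/(2\varepsilon))\rceil$.
2. For $i=J-1,\dots,0$, run one stage from the current point:
   - compute the parameters (2) for the target $2^i\varepsilon$, and evaluate $\tilde f^0$;
   - for $\ell=0,\dots,T-1$, perform the phases of Subsections 2.1–2.3;
   - take $x^T$ as the current point.
3. Return the current point.

An iteration uses at most $3n+3$ evaluations. Since $p^\ell$ can be accumulated, only $\mathcal O(n)$ numbers are stored.

## 3 Analytical Study

We use three assumptions, on **L**ipschitz continuity, **C**onvexity and **N**oise.

**Assumption 1** ($\mathbf{A_L}$). *The gradient $g$ is $L$-Lipschitz on $\mathbb R^n$.*

**Assumption 2** ($\mathbf{A_C}$). *The function $f$ is $\mu$-strongly convex, and its minimizer $\underline x$ is within distance $R$ of the starting point. We write $\underline f=f(\underline x)$.*

**Assumption 3** ($\mathbf{A_N}$). *Every evaluation satisfies $|\tilde f(x)-f(x)|\le\omega$. The error may depend on $f$ and on the points queried so far, but not on random numbers that the method has yet to draw.*

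Assumption ($\mathbf{A_N}$) is the bounded adaptive error model used in [4]. It includes a fixed perturbed function $\tilde f$ as a special case.

### 3.1 Complexity of `ADAES`

We first analyze one stage under the conditions

$$\kappa\le n^2,\qquad\varepsilon\ge144\sqrt{n\kappa}\,\omega,\qquad f(x^0)-\underline f\le2\varepsilon.\tag{5}$$

A maximum of two numbers is at least their geometric mean. Therefore (2) and (5) give

$$16\sqrt n\,\omega\le\delta\le\varepsilon/9,\qquad\sigma\varepsilon\ge8\omega D.\tag{6}$$

Put $w^\ell=v^\ell-\underline x$. Strong convexity gives $\|w^0\|\le D$, and then (4) gives $\|w^\ell\|\le2D$.

**Lemma 2** *Under ($\mathbf{A_L}$), ($\mathbf{A_C}$), ($\mathbf{A_N}$) and (5), every iteration satisfies:*

*(i) $f(x^{\ell+1})\le f(x^\ell)$ and $f(x^{\ell+1})\le\min\{f(m^\ell),f(m^\ell+rp^\ell)\}+4\delta$;*

*(ii) $f(m^\ell)\le f(x^\ell)+8\delta$;*

*(iii) $g(y)^Tw^\ell\ge f(m^\ell)-\underline f-\delta/2$ for all $y\in B(m^\ell,r)$.*

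*Proof* Part (i) follows from the acceptance rule and $\omega\le\delta$. It implies $x^\ell\in B(\underline x,D)$.

The segment $[x^\ell,v^\ell]$ therefore has length at most $3D$, and $\|g\|\le2LD$ on it. During bisection, the recorded values at the two endpoints differ by more than $3\delta$, so the true values differ by more than $\delta$. After $i$ halvings this forces $2^i<6LD^2/\delta\le216\kappa^{3/2}$. Hence the safeguard is never used. This proves (ii), and shows that either $m^\ell=v^\ell$ or $f(m^\ell)\ge f(x^\ell)+\delta$.

For $y\in B(m^\ell,r)$ and any $u$, convexity and ($\mathbf{A_L}$) yield

$$g(y)^T(m^\ell-u)\ge f(m^\ell)-f(u)-\delta/2.$$

The vector $v^\ell-m^\ell$ is zero or a positive multiple of $m^\ell-x^\ell$. Taking $u=x^\ell$ thus gives $g(y)^T(v^\ell-m^\ell)\ge0$. Adding the inequality for $u=\underline x$ proves (iii). □

**Proposition 1 (One Stage)** *Under ($\mathbf{A_L}$), ($\mathbf{A_C}$), ($\mathbf{A_N}$) and (5), we have $f(x^T)-\underline f\le\varepsilon$ with probability at least $1-e^{-cn}$.*

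*Proof* Call iteration $\ell$ *steep* if $\|g(m^\ell)\|\ge200Lr$. Let $e_\ell$ be the expectation of $\psi_{w^\ell}(z^{1\ell})$, conditional on the history before the samples of iteration $\ell$ are drawn. Consider three events.

(a) *For all $\ell$, $\|p^\ell\|\le3$.* The vector $np^\ell$ is a standard Gaussian $n\times n$ matrix times a sign vector. By (G2), each $\ell$ fails with probability at most $e^{-n/2}$.

(b) *For all steep $\ell$, $-g(m^\ell)^Tp^\ell\ge\|g(m^\ell)\|/8$.* Apply Lemma 1 with

$$w=g(m^\ell)/\|g(m^\ell)\|,\qquad\gamma=\|g(m^\ell)\|-Lr,\qquad\Gamma=\|g(m^\ell)\|+Lr.$$

Here $\sigma\gamma\ge199\delta/(3\sqrt n)\ge2\omega$ by (6), so $\mathbb E\psi_w\ge0.14$. Since $|\psi_w(z)|\le|w^Tz|$, the variable $\psi_w-\mathbb E\psi_w$ is sub-Gaussian with variance proxy $C\|w\|^2$. By (3), each $\ell$ fails with probability at most $e^{-cn}$.

(c) *We have $-\sum_\ell(w^\ell)^Tp^\ell\ge\sum_\ell e_\ell-D\sqrt T$.* The sum $\frac1n\sum_{\ell,j}(\psi_{w^\ell}(z^{j\ell})-e_\ell)$ is a martingale with total sub-Gaussian variance proxy at most $CD^2T/n$. By (3), this event fails with probability at most $e^{-cn}$.

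Since $T\le Cn^2$, all three events hold with probability at least $1-e^{-cn}$. Suppose that they hold and that $f(x^T)-\underline f>\varepsilon$.

At a steep iteration, (a), (b) and ($\mathbf{A_L}$) give $f(m^\ell+rp^\ell)\le f(m^\ell)-25\delta+4.5\delta$. Lemma 2 then gives $f(x^{\ell+1})\le f(x^\ell)-8\delta$. The number of steep iterations is thus at most $\varepsilon/(8\delta)\le11\kappa\delta/\varepsilon\le T/2$.

At every iteration, Lemma 2(i) gives $f(m^\ell)-\underline f>\varepsilon-4\delta$. Hence $g^Tw^\ell\ge\varepsilon/2$ on $B(m^\ell,r)$. By (6), Lemma 1 applies with $w=w^\ell$ and $\gamma=\varepsilon/2$. When $\ell$ is not steep, we may take $\Gamma=201Lr$. Consequently,

$$\sum_\ell e_\ell\ge\frac T2\cdot\frac\varepsilon{2814\,Lr}-4TDe^{-n}\ge\frac{T\varepsilon}{5628\,Lr}-D\sqrt T.$$

On the other hand, (4) and (a) imply $\|w^{\ell+1}\|^2\le\|w^\ell\|^2+2\alpha(w^\ell)^Tp^\ell+9\alpha^2$. Summing gives $-\sum_\ell(w^\ell)^Tp^\ell\le3D\sqrt T$. Together with (c), this yields $\sqrt T\le28140\,LrD/\varepsilon$. Therefore $T\le4\cdot10^9\kappa\delta/\varepsilon$, contradicting (2). □

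**Theorem 1 (Upper Bound)** *Assume ($\mathbf{A_L}$), ($\mathbf{A_C}$) and ($\mathbf{A_N}$). Let $\kappa\le n^2$, $e^{-n}LR^2\le\varepsilon\le LR^2/4$ and $\varepsilon\ge144\sqrt{n\kappa}\,\omega$. With probability at least $1-e^{-cn}$, `ADAES` returns a point with error at most $\varepsilon$. The number of evaluations is always at most*

$$C\Big(n\sqrt\kappa\,\log\frac{LR^2}\varepsilon+\frac{n^2\kappa^2\omega^2}{\varepsilon^2}\Big).$$

*Proof* The initial error is at most $LR^2/2\le2^J\varepsilon$. Apply Proposition 1 to each of the $J\le2n$ stages. The stage with target $2^i\varepsilon$ costs at most $C(n\sqrt\kappa+4^{-i}n^2\kappa^2\omega^2/\varepsilon^2)$ evaluations. Summing over $i$ completes the proof. □

### 3.2 A Lower Bound for All Methods

A *method with budget $N$* chooses $N$ query points in $\mathbb R^n$ and an output $\hat x$. Each is a Borel function of a random seed and of the earlier answers.

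**Theorem 2 (Lower Bound)** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\kappa\ge800$, $\Lambda=\log(n\kappa)$ and*

$$1\le N\le\frac{c_0}{\Lambda^{12}}\min\Big\{n^2,\frac{n^2\kappa^2\omega^2}{\varepsilon^2}\Big\}.$$

*For every method with budget $N$, there are a function and an oracle satisfying ($\mathbf{A_L}$), ($\mathbf{A_C}$) with $R^2=12\varepsilon/\mu$, and ($\mathbf{A_N}$), such that the initial error is at most $6\varepsilon$ and*

$$\mathbb P\big(f(\hat x)-\underline f\le\varepsilon\big)\le\tfrac1{10}.$$

*The oracle gives equal answers to equal queries.*

The hard function has a hidden linear term $b^Tx$, which the method must estimate. It also has a hidden subspace of large curvature, which leaves room for a random ripple without losing convexity. The noise conceals $b$ over short distances, and the ripple conceals it over long ones. A method can avoid the ripple only by finding directions of small curvature, and it cannot afford many of those.

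We now fix the parameters. After translating and rescaling, the start is $0$, $\mu=1$, $L=\kappa$ and $\varepsilon=1/10$. Decreasing $\omega$ if necessary, we may assume $\omega\le\varepsilon/\kappa$. Since $N\ge1$, we also have $\omega\ge\varepsilon/(n\kappa)$. Put

$$L_0=\frac\kappa{400}\ge2,\qquad k=\Big\lfloor\frac n{50}\Big\rfloor,\qquad s=\lceil2\log_2n\rceil,$$

$$\rho_h=2^h\,\frac\omega{100}\sqrt{\frac n\Lambda},\qquad a_h=\frac{c_1\kappa\rho_h^2}{\sqrt{n\Lambda^{11}}}.\tag{7}$$

Let $H\ge0$ be the least integer with $\rho_H\ge1$. Then $s\le C\Lambda$, $H\le C\Lambda$ and $2^s\ge N$. The absolute constant $c_1$ is chosen in Lemma 4, and $c_0$ is chosen last.

#### 3.2.1 Finite Answers and Flat Directions

Let $q(x)=L_0(\|x\|^2-6)$. Let $\Psi$ be the convex $C^2$ function that vanishes for $t\le-L_0$ and has $\Psi''(t)=L_0^{-2}\max\{L_0-|t|,0\}$. Then $\Psi(t)=t$ for $t\ge L_0$, and $0\le\Psi'\le1$.

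Fix a finite $\omega/(21L_0)$-net $\mathcal X\subset B(0,6)$ of that ball. Define the set of *labels* $\mathcal Y=\frac\omega3\mathbb Z\cap[-25L_0,25L_0]$, so that $\log|\mathcal Y|\le C\Lambda$.

Given the $t$-th query $x$, our oracle takes a nearest point $x_t\in\mathcal X$ by a fixed rule and chooses a label $\eta_t\in\mathcal Y$. It answers

$$q(x)+\Psi(\eta_t-q(x))\ \text{ if }\|x\|\le6,\qquad q(x)\ \text{ otherwise}.\tag{8}$$

For a fixed seed, the labels determine $x_1,\dots,x_N$ and $\hat x$. There are therefore at most $|\mathcal Y|^N$ possible runs.

For $A\in\mathbb R^{k\times n}$, define nested subspaces along a run, starting from $S_0=\{0\}$. To obtain $S_t$, begin with $S_{t-1}$ and, while there is a difference violating

$$\operatorname{dist}(x_i-x_j,S_t)\le2\|A(x_i-x_j)\|\qquad(i,j\le t),\tag{9}$$

adjoin the first such difference to the subspace.

**Lemma 3** *There is a matrix $A$ with $\|A\|\le10$ such that, with probability at least $0.99$ over the seed, every possible run has $\dim S_N<k$.*

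*Proof* Let $A$ have i.i.d. $\mathcal N(0,1/k)$ entries, and fix the seed. If $\dim S_N\ge k$ in some run, that run contains differences $u_1,\dots,u_k$ with

$$\|Au_i\|<\tfrac12\operatorname{dist}\big(u_i,\operatorname{span}(u_1,\dots,u_{i-1})\big),\qquad i\in[k].$$

Fix a candidate sequence and call the $i$-th distance $\beta_i$. Given $Au_1,\dots,Au_{i-1}$, the vector $Au_i$ is Gaussian with covariance $\beta_i^2I_k/k$. By (G3) and the Chernoff bound, the $i$-th inequality has conditional probability at most $\mathbb P(\chi_k^2<k/4)\le e^{-0.3k}$.

A union bound over runs and sequences gives probability at most $|\mathcal Y|^NN^{2k}e^{-0.3k^2}\le10^{-3}$. By Fubini's theorem and Markov's inequality, the stated property of seeds holds with probability at least $0.9$ over $A$. By (G2), $\|A\|\le10$ with probability at least $1-e^{-k/2}$. □

We fix this $A$, and let $P_0$ be the orthogonal projector onto its kernel.

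#### 3.2.2 The Random Objective

Let $\chi$ be the indicator of $[0,1]$ convolved with a standard mollifier supported in $[0,1/s]$. Then $\chi$ takes values in $[0,1]$ and is supported in $[0,1+1/s]$. Moreover, $\sum_{j\in\mathbb Z}\chi(t-j)=1$ and $|\chi^{(i)}|\le(Cs)^i$ for $i\le4$.

A *grid* is a pair $\tau=(G,\theta)$, where $G$ is a standard Gaussian $s\times k$ matrix and $\theta$ is independent and uniform on $[0,1)^s$. Let $\nu$ be its law. For $j\in\mathbb Z^s$ and $y\in\mathbb R^k$, set

$$\chi^\tau_{h,j}(y)=\prod_{i\in[s]}\chi\big((Gy)_i/\rho_h+\theta_i-j_i\big).$$

These functions sum to one over $j$. We say that $y$ *meets* cell $j$ at scale $h$ if all $s$ arguments lie in $[0,1+1/s]$. Given $G$, the expected number of cells met by $y$ is $(1+1/s)^s\le e$.

Let $\mathcal H$ be the $L^2$ space of functions of $(\tau,\tau',j,j')$, with measure $\nu\times\nu$ on the grids and counting measure on the cells. Define $\phi_h(y)\in\mathcal H$ by

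$$\phi_h(y)(\tau,\tau',j,j')=\chi^\tau_{h,j}(y)\,\chi^{\tau'}_{h+1,j'}(y).$$

Let $\xi_h$ be a standard Gaussian vector in the finite-dimensional space $\mathcal H_h=\operatorname{span}\{\phi_h(Ax):x\in\mathcal X\}$. Let $b\sim\mathcal N(0,I_n/n)$. These vectors are independent of each other and of the seed. Define

$$W(y)=\sum_{h=0}^Ha_h\langle\xi_h,\phi_h(y)\rangle,$$

$$f_0(x)=\tfrac12\|x\|^2+b^Tx+\tfrac{L_0}{800}\|Ax\|^2+W(Ax)-W(0)-\nabla W(0)^TAx.\tag{10}$$

The objective is $f=q+\Psi(f_0-q)$ on $B(0,6)$ and $f=q$ elsewhere.

**Lemma 4** *For a small enough absolute constant $c_1$, there is an event $\mathcal E$ of probability at least $0.8$ on which:*

*(i) $f$ is $1$-strongly convex with $\kappa$-Lipschitz gradient, $\|\underline x\|^2\le1.2$, and $f(0)-\underline f\le0.6$;*

*(ii) on $B(0,6)$, $f_0$ is $7L_0$-Lipschitz and $|f_0|\le24L_0$;*

*(iii) $f(\hat x)-\underline f\le1/10$ implies $\|b+P_0\hat x\|^2\le1/4$.*

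*Proof* Let $u_1,\dots,u_i\in\mathbb R^k$ be unit vectors, with $1\le i\le4$. By the Leibniz rule, the derivative of $\phi_h(y)(\tau,\tau',j,j')$ in these directions is bounded by

$$(Cs/\rho_h)^i\prod_{l\le i}\big(\|Gu_l\|_1+\|G'u_l\|_1\big).$$

It vanishes unless $y$ meets both cells. Square, sum over the cells, and integrate first over the shifts and then over $G,G'$. This gives

$$\|\partial_{u_1}\cdots\partial_{u_i}\phi_h(y)\|_{\mathcal H}\le M_h^i,\qquad M_h:=Cs^2/\rho_h.$$

By Taylor's formula, $\phi_h$ is a $C^3$ map into $\mathcal H$, so $W$ is $C^3$.

Consider the process $X(y,u)=\langle\xi_h,\partial_u^2\phi_h(y)\rangle$ for $\|y\|\le60$ and $\|u\|=1$. Its standard deviations are at most $M_h^2$. Its $L^2$ metric is at most $M_h^2(M_h\|y-y'\|+2\|u-u'\|)$. Hence $\mathsf N(tM_h^2)\le(C(1+M_h)/t)^{2k}$ for $t\le2$. Since $\log(1+M_h)\le C\Lambda$, (G4) gives $\mathbb E\sup|X|\le CM_h^2\sqrt{n\Lambda}$. By (7),

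$$\mathbb E\sup_{\|y\|\le60}\|\nabla^2W(y)\|\le\sum_{h=0}^HCa_hM_h^2\sqrt{n\Lambda}\le Cc_1\kappa.$$

Let $\mathcal E$ be the event that this supremum is at most $L_0/400$, that $\|b\|^2\le1.2$, and that $\|(I-P_0)b\|^2\le0.05$. For small $c_1$, Markov's and Chebyshev's inequalities give $\mathbb P(\mathcal E)\ge0.8$.

On $\mathcal E$, we have $I\preceq\nabla^2f_0\preceq L_0I$ on $B(0,6)$, with $f_0(0)=0$ and $\nabla f_0(0)=b$. This proves (ii). It also gives $f_0-q\ge L_0$ on $B(0,2)$, and $f_0-q\le-L_0$ for $5\le\|x\|\le6$. Hence $f$ is $C^2$ on $\mathbb R^n$ and equals $f_0$ on $B(0,2)$. On $B(0,6)$,

$$\nabla^2f=\Psi'\,\nabla^2f_0+(1-\Psi')\,2L_0I+\Psi''\,\nabla(f_0-q)\nabla(f_0-q)^T,$$

and $\|\nabla(f_0-q)\|\le19L_0$. Thus $I\preceq\nabla^2f\preceq363L_0I\preceq\kappa I$ everywhere. Since $g(0)=b$, part (i) follows.

Finally, $\nabla f_0(\underline x)=0$, and applying $P_0$ gives $P_0\underline x=-P_0b$. If $f(\hat x)-\underline f\le1/10$, then $\|\hat x-\underline x\|^2\le0.2$. Therefore

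$$\|b+P_0\hat x\|^2=\|P_0(\hat x-\underline x)\|^2+\|(I-P_0)b\|^2\le1/4.\qquad\square$$

#### 3.2.3 Imitating a Linear Function Online

The next lemma is the central step. It replaces each query by a substitute that is close to it modulo $S_t$, without knowledge of later queries. On the substitutes, linear functions can be imitated by small changes of the ripple.

**Lemma 5** *For every sequence $x_1,\dots,x_N\in\mathcal X$ there are points $\bar x_t$, each depending only on $x_1,\dots,x_t$, such that:*

*(i) $\operatorname{dist}(x_t-\bar x_t,S_t)\le12\rho_0$ for all $t$;*

*(ii) there are linear maps $V_h:S_N^\perp\to\mathcal H$ with Hilbert–Schmidt norms $\|V_h\|_{\rm HS}^2\le CN\rho_h^2$ and*

$$u^T\bar x_t=\sum_{h=0}^H\langle V_hu,\phi_h(Ax_t)\rangle\qquad(u\in S_N^\perp,\ t\in[N]).$$

*Proof* For $h\le H$, let $\pi_h^\tau(j)$ be the earliest $x_i$ such that $Ax_i$ meets cell $j$ of $\tau$ at scale $h$, or $0$ if there is none. Set $\pi^\tau_{H+1}\equiv0$. Define

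$$\bar x_{h,t}=\mathbb E_\tau\sum_j\chi^\tau_{h,j}(Ax_t)\,\pi_h^\tau(j),\qquad\bar x_t=\bar x_{0,t}.$$

Only cells met by $Ax_t$ contribute. Hence $\bar x_t$ depends only on $x_1,\dots,x_t$.

Put

$$Z_{h,t}(G)=\max\big\{\|A(x_t-x_i)\|:\ i\le t,\ \|GA(x_t-x_i)\|_\infty\le2\rho_h\big\}.$$

Two points meeting the same cell have images under $G$ within $2\rho_h$ in the maximum norm. By (9), whenever $h\le H$ and $Ax_t$ meets cell $j$,

$$\operatorname{dist}\big(x_t-\pi_h^\tau(j),S_t\big)\le2Z_{h,t}(G).\tag{11}$$

For $y\ne0$, we have $\mathbb P(\|Gy\|_\infty\le2\rho_h)\le(2\rho_h/\|y\|)^s$. If $\|y\|\ge4\rho_h$, this probability times $\|y\|^2$ is at most $16\rho_h^22^{-s}$. Therefore

$$\mathbb EZ_{h,t}^2\le16\rho_h^2\,(1+N2^{-s})\le32\rho_h^2.\tag{12}$$

Averaging (11) for $h=0$ proves (i).

For (ii), define

$$(V_hu)(\tau,\tau',j,j')=u^T\big(\pi_h^\tau(j)-\pi_{h+1}^{\tau'}(j')\big)$$

if some $Ax_t$ meets both cell $j$ of $\tau$ at scale $h$ and cell $j'$ of $\tau'$ at scale $h+1$. Set it to zero otherwise. Both families of cells carry partitions of unity, so

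$$\langle V_hu,\phi_h(Ax_t)\rangle=u^T(\bar x_{h,t}-\bar x_{h+1,t}).$$

The sum over $h$ telescopes to $u^T\bar x_t$.

It remains to bound the norms. Let $h<H$, and let $Ax_t$ meet both cells. By (11), the component of $\pi_h^\tau(j)-\pi^{\tau'}_{h+1}(j')$ in $S_N^\perp$ has norm at most $2Z_{h,t}(G)+2Z_{h+1,t}(G')$. Given $G$ and $G'$, the point $Ax_t$ meets at most $e^2$ pairs of cells on average. By (12),

$$\|V_h\|_{\rm HS}^2\le e^2\sum_{t\in[N]}\mathbb E\big(2Z_{h,t}+2Z_{h+1,t}\big)^2\le CN\rho_h^2.$$

For $h=H$, the same count applies with the bound $\|\pi_H^\tau(j)\|\le6\le6\rho_H$. □

#### 3.2.4 Proof of Theorem 2

*The ideal run.* The vector $\Xi=(\sqrt n\,b,\xi_0,\dots,\xi_H)$ is standard Gaussian. We reveal linear functionals of $\Xi$ in the following order.

- At the start, reveal the $k+1$ numbers in $W(0)$ and $\nabla W(0)$.
- At step $t$, reveal the projection of $b$ onto $S_t$ and the number $Y_t=b^T\bar x_t+W(Ax_t)$.

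Let $\mathcal G_t$ be generated by the seed and everything revealed through step $t$. The label $\eta_t$ is a point of $\mathcal Y$ nearest to $\mathbb E[f_0(x_t)\mid\mathcal G_t]$. If $x_t$ has occurred before, its old label is reused. The method receives the answer (8).

The functionals revealed at step $t$ are determined by $\mathcal G_{t-1}$. Let $\mathcal K_t$ be the common kernel of all functionals revealed through step $t$. By induction, the law of $\Xi$ given $\mathcal G_t$ is Gaussian. Its covariance is the projector onto $\mathcal K_t$, and its mean is the projection of $\Xi$ onto $\mathcal K_t^\perp$. In particular, the labels can be computed from $\Xi$ and the queries, without access to the seed.

*The answers are admissible.* Let $w_t$ be the component of $x_t-\bar x_t$ orthogonal to $S_t$. By (10), $f_0(x_t)-b^Tw_t$ is $\mathcal G_t$-measurable. Hence $f_0(x_t)-\mathbb E[f_0(x_t)\mid\mathcal G_t]$ is conditionally a centered Gaussian variable. By Lemma 5(i), its variance is at most $144\rho_0^2/n$. By (7), it exceeds $\omega/3$ in absolute value with probability at most $2e^{-3\Lambda}\le2n^{-3}$.

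Thus, outside an event of probability $2/n$, this happens at no step. If $\mathcal E$ also holds, Lemma 4(ii) gives $|\eta_t-f_0(x_t)|\le2\omega/3$. It also gives $|f_0(x_t)-f_0(x)|\le\omega/3$ for an actual query $x\in B(0,6)$. Since $\Psi$ is $1$-Lipschitz, every answer (8) is then within $\omega$ of $f(x)$.

*The vector $b$ stays unknown.* Suppose that the seed has the property in Lemma 3. Define a linear map $U$ on $S_N^\perp$ by

$$(Uu)_h=\frac{\operatorname{Proj}_{\mathcal H_h}V_hu}{a_h\sqrt n},\qquad h=0,\dots,H.$$

By Lemma 5(ii) and (7), for small enough $c_0$,

$$\|U\|_{\rm HS}^2\le\sum_{h=0}^H\frac{CN\rho_h^2}{na_h^2}\le\frac{CN\Lambda^{12}}{n\kappa^2\omega^2}\le\frac n{50}.$$

Consider the subspace $\mathcal K'=\{(u,-Uu):u\in S_N^\perp\}$. The projections of $b$ onto the $S_t$ vanish on $\mathcal K'$. So do all the $Y_t$, by Lemma 5(ii) and because $\phi_h(Ax_t)\in\mathcal H_h$. Only the first $k+1$ functionals remain, so $\mathcal K_N$ contains a subspace of $\mathcal K'$ of codimension at most $k+1$.

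The leading $n\times n$ block of the projector onto $\mathcal K'$ is $(I+U^*U)^{-1}\succeq I-U^*U$ on $S_N^\perp$, and zero on $S_N$. Removing one dimension from a subspace lowers the trace of this block by at most one. Hence $\Sigma:=n\operatorname{Cov}(b\mid\mathcal G_N)$ satisfies $0\preceq\Sigma\preceq I$ and

$$\operatorname{tr}\Sigma\ge(n-k+1)-\frac n{50}-(k+1)\ge0.94\,n.$$

Consequently, $\|b-\mathbb E[b\mid\mathcal G_N]\|^2$ has conditional mean at least $0.94$ and conditional variance at most $2/n$. The output $\hat x$ is $\mathcal G_N$-measurable. By (G3) and Chebyshev's inequality,

$$\mathbb P\big(\|b+P_0\hat x\|^2\le1/4\ \big|\ \mathcal G_N\big)\le5/n.$$

*Conclusion.* For $\Xi\in\mathcal E$, let the actual oracle follow the ideal run until an answer would have error above $\omega$. From then on, it returns exact values at new points and repeats its answers at old ones. This oracle always satisfies ($\mathbf{A_N}$).

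By Lemma 4(iii), the probability that $\mathcal E$ holds and the method succeeds is at most $0.01+2/n+5/n\le0.02$. Since $\mathbb P(\mathcal E)\ge0.8$, some fixed $\Xi\in\mathcal E$ has success probability at most $1/10$ over the seed. Lemma 4(i) gives the remaining claims. □

**Remark 1** *The answers in any single run are values of one function $\tilde f$ with $\sup|\tilde f-f|\le\omega$. For deterministic methods, Theorem 2 therefore holds with a fixed $\tilde f$. For randomized methods, this function depends on the queries.*

### 3.3 The Optimal Trade-Off

Let $N^*$ be the least budget with which some method reaches error $\varepsilon$ with probability at least $2/3$, for every function and oracle satisfying ($\mathbf{A_L}$), ($\mathbf{A_C}$) and ($\mathbf{A_N}$).

**Theorem 3 (Minimax Complexity)** *Let $800\le\kappa\le n^2$, $e^{-n}LR^2\le\varepsilon\le\mu R^2/12$ and $\varepsilon\ge\max\{144\sqrt{n\kappa},\kappa\}\,\omega$. Then*

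$$c\Big(n\sqrt\kappa+\frac{n^2\kappa^2\omega^2}{\varepsilon^2\log^{12}n}\Big)\le N^*\le C\Big(n\sqrt\kappa\,\log\frac{LR^2}\varepsilon+\frac{n^2\kappa^2\omega^2}{\varepsilon^2}\Big).$$

*Proof* The upper bound is Theorem 1. Dorn et al. [3, Corollary 2.4] prove that, for $\varepsilon\le LR^2/32$, success with probability $2/3$ on this function class requires at least

$$\frac n{4096}\min\Big\{n,\sqrt\kappa,\sqrt{LR^2/\varepsilon}\Big\}$$

evaluations, even with exact values. Under our hypotheses this equals $n\sqrt\kappa/4096$. Theorem 2 supplies the second term, because $\kappa\omega\le\varepsilon$ and $\Lambda\le3\log n$. The larger of the two bounds is at least their average. □

Substitution gives the cost as a function of the noise level.

**Corollary 1** *Let $800\le\kappa\le n$ and $e^{-n}LR^2\le\varepsilon\le\mu R^2/12$. If $\omega=\varepsilon/(144\sqrt n\,\kappa^\beta)$ with $\beta\ge1/2$, then*

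$$N^*=\tilde\Theta\big(n\,\kappa^{\max\{1/2,\ 2-2\beta\}}\big).$$

Thus the accelerated exponent $1/2$ is attainable exactly for $\beta\ge3/4$. The exponent rises to $1$ at the noise limit $\beta=1/2$.

**Corollary 2 (Convex Case)** *Replace strong convexity in ($\mathbf{A_C}$) by convexity, and put $\bar\kappa=LR^2/\varepsilon$. If $9600\le\bar\kappa\le n$ and $\varepsilon\ge300\sqrt{n\bar\kappa}\,\omega$, then*

$$N^*=\tilde\Theta\Big(n\sqrt{\frac{LR^2}\varepsilon}+\frac{n^2L^2R^4\omega^2}{\varepsilon^4}\Big).$$

*In particular, $N^*=\tilde\Theta(nLR^2/\varepsilon)$ when $\varepsilon=300\sqrt{n\bar\kappa}\,\omega$.*

*Proof* For the lower bound, apply Theorem 3 to the subclass with $\mu=12\varepsilon/R^2$. For the upper bound, let $x^0$ be the starting point and add the known term $\varepsilon\|x-x^0\|^2/(2R^2)$ to every value. The new objective has condition number at most $\bar\kappa+1$, a minimizer in $B(x^0,R)$, and minimum at most $\underline f+\varepsilon/2$. Apply Theorem 1 with accuracy $\varepsilon/2$. □

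**Table 1** Strongly convex objectives in the range of Corollary 1. Constants and logarithms are suppressed.

| Source | Accuracy | Upper bound on evaluations | Lower bound on evaluations |
|---|---|---|---|
| Exact values [3, 5] | $\varepsilon$ | $n\sqrt\kappa$ | $n\sqrt\kappa$ |
| Fixed noise on a ball [2] | $\sqrt{n\kappa}\,\omega$ | $n^2L^2R^2/(\mu\varepsilon)$ | – |
| Adaptive noise, Theorem 3 | $\sqrt n\,\kappa^{3/4}\omega$ | $n\sqrt\kappa$ | $n\sqrt\kappa$ |
| Adaptive noise, Theorem 3 | $\sqrt{n\kappa}\,\omega$ | $n\kappa$ | $n\kappa$ |

## 4 Conclusion

Under adaptive bounded noise and in the range of Corollary 1, efficiency and robustness cannot both be optimal. With a budget $N$ between $n\sqrt\kappa$ and $n\kappa$, the best guaranteed accuracy is $n\kappa\omega/\sqrt N$, up to logarithms. Symmetric sampling, pairwise selection and extrapolation attain the whole curve. In this range, matrix adaptation can therefore improve the worst case by at most logarithmic factors. At the noise limit for convex objectives, the non-accelerated order $\varepsilon^{-1}$, which also appears in [1], is optimal in the range of Corollary 2.

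Our constants and logarithmic powers are not optimized, and we make no claim about practical performance. Two questions remain open here. One is whether randomization can evade Theorem 2 when $\tilde f$ is fixed before the run. The other is the optimal cost when $\kappa>n$ and $\varepsilon<\kappa\omega$.
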